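# Finding and certifying a hidden independent set in a sparse semi-random graph: a sharp threshold for low-degree and semidefinite methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Krauthgamer (Random Structures and Algorithms, 2000) used the Lovász theta function to find and certify a clique hidden in a semi-random graph. We study the complementary form of their model, with a hidden independent set and edge probability $\log^2 n/n\ll q\ll 1$. Their algorithm succeeds for sets of size $(2+\epsilon)\sqrt{n/q}$, and we prove two lower bounds at size $(2-\epsilon)\sqrt{n/q}$. Let $D=\min\{1/q,\ nq/\ln n\}$.

First, the adversary can produce, up to statistical distance $o(1)$, a distribution that polynomials of degree $o(D)$ cannot strongly separate from a purely random graph. Without the adversary, size $1.9\sqrt{n/q}$ is solvable in polynomial time.

Second, if $D$ exceeds a certain power of $\log n$, then no semidefinite proof system with dimension and weights at most $\exp(D^{\gamma})$ almost surely refutes such a set in a random graph. Here $\gamma>0$ is an absolute constant. In the same range, the sum-of-squares bound stays at $(2+o(1))\sqrt{n/q}$ for $D^{\Omega(1)}$ levels.

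## 1 Introduction

An *independent set* of a graph is a set of vertices that spans no edge, or equivalently a clique of the complement graph. The largest such set is hard even to approximate [15], so much attention has gone to instances in which a set of $k$ vertices is hidden in the random graph $G_{n,q}$. For $q=1/2$, Alon, Krivelevich and Sudakov [1] find it when $k=\Omega(\sqrt n)$.

Feige and Krauthgamer [13] reached the same size with the Lovász theta function. Their algorithm certifies that its output is optimal. It also tolerates an adversary whose changes only seem to help. In their closing remarks they proposed that size $c\sqrt{n/q}$ should suffice when $q=o(1)$. Coja-Oghlan [9] confirmed this for a large constant $c$, and showed that the problem is hard when $k\le(1-\epsilon)\ln n/q$.

For fixed $q$ the value of $c$ matters little, since guessing a few hidden vertices gains any constant factor. For $q=o(1)$ the same gain takes about $1/q$ guesses, so the constant may mark the limit of efficient computation. Two questions arise. Is the theta function the best available certificate? Does the adversary make the problem harder?

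In related models with no adversary, message passing beats the basic semidefinite relaxation by a constant factor [11, 14]. Moitra, Perry and Wein [21] showed that a helpful adversary moves the information-theoretic threshold of the block model. On certification, Jones et al. [16] proved sum-of-squares lower bounds that fall short of $\sqrt{n/q}$ by a logarithm and a power of the level. For constant average degree, Kothari, Potechin and Xu [18] lose only a constant and a power of the level. Closest to our work, Bandeira et al. [2] gave evidence that spectral certificates for cuts and colorings of random regular graphs are optimal, including the constant. Their low-degree bound at that threshold concerns a Gaussian analogue.

We identify the constant as 2, in three respects:

1. Above $2\sqrt{n/q}$, the algorithm of [13] finds and certifies the hidden set.

2. Below $2\sqrt{n/q}$, the adversary can conceal the set from low-degree polynomials. This includes sizes that are easy without the adversary.

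3. Below $2\sqrt{n/q}$, small semidefinite proof systems with bounded weights fail to certify. For $q=n^{-a}$ with fixed $0<a<1$, even $n^{\Omega(1)}$ levels of sum-of-squares improve on the theta function only by a factor $1+o(1)$.

### 1.1 The sandwich model

We state the model of [13] for the complement graph. The input $G^*$ is built in three steps.

1. Random graph: draw $G_{n,q}$.

2. Hidden set: choose a uniformly random set $Q$ of $k$ vertices and erase the edges inside it. Call the result $G_{\min}$.

3. Adversary: knowing $G_{\min}$ and $Q$, add any edges that do not lie inside $Q$.

An event holds *almost surely* if its probability tends to 1. Throughout, $n$ is large and we assume

$$q=o(1),\qquad nq/\ln^2 n\to\infty. \tag{1}$$

The second condition says exactly that $\sqrt{n/q}$ dominates the bound $\ln n/q$ of [9]. We write $D=\min\{1/q,\ nq/\ln n\}$.

### 1.2 Our results

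**Theorem 1** *Fix $c>2$ and let $k\ge c\sqrt{n/q}$. A polynomial time algorithm almost surely finds $Q$ in $G^*$ and certifies that it is a maximum independent set.*

Our main result is the matching lower bound. Polynomials are in the edge indicators $x_e$.

**Theorem 2** *Fix $0<c<2$. There are constants $\gamma_0,C_0>0$ and a distribution $\mathcal P$ of pairs $(G,Q)$, where $Q$ is an independent set of $G$ of size at least $c\sqrt{n/q}$, with the following properties.*

*(a) Fix $0<\delta<1$. In a suitable coupling, $G$ almost surely contains a graph that, given $Q$, is distributed as $G_{n,(1-\delta)q}$ with the edges inside $Q$ erased.*

*(b) Every polynomial $f$ of degree at most $\gamma_0D$ satisfies*

$$|\mathbb E_{\mathcal P}f(G)|\le C_0\big(\mathbb E f(G_{n,q})^2\big)^{1/2}.$$

By (b), no such polynomial *strongly separates* the two distributions: the difference of its two means is $O(1)$ standard deviations. This is the usual low-degree evidence of hardness. It is not a proof against all efficient algorithms, and the inference fails for some specially built distributions [8]. Part (a) transfers the evidence to the search problem.

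**Corollary 3** *Fix $c<2$ and let $3\ln n/q\le k\le c\sqrt{n/q}$. Suppose a polynomial time algorithm almost surely finds an independent set of size $k$ in $G^*$, for every adversary. Then for some $c'<2$ and $q'=\Theta(q)$, a randomized polynomial time test distinguishes the corresponding $\mathcal P$ from $G_{n,q'}$ with error $o(1)$.*

**Proposition 4** *If the adversary adds no edges and $k\ge1.9\sqrt{n/q}$, then $Q$ can be found almost surely in polynomial time.*

For certification we obtain an unconditional bound. A *semidefinite proof system of size $r$* assigns to each $k$-set $K$ a positive semidefinite matrix $B(K)$, all of one order, at most $r$. A *certificate* for $G$ consists of a matrix $A\succeq0$ and weights $|w_e|\le r$ on the edges of $G$ such that

$$\langle A,B(K)\rangle=\sum_{e\in G,\ e\subseteq K}w_e-1\qquad\text{for every $k$-set }K. \tag{2}$$

The left side is nonnegative, so every $k$-set spans an edge. This is the standard factorization form of a semidefinite relaxation whose feasible region does not depend on the input (see [20]). The certificate may depend on $G$ arbitrarily.

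**Theorem 5** *There is an absolute constant $\gamma>0$ with the following property. Fix $c<2$, and let $k\le c\sqrt{n/q}$ and $n\le r\le\exp(D^\gamma)$. In every semidefinite proof system of size $r$, the probability that $G_{n,q}$ has no certificate is at least a positive constant depending only on $c$.*

Let $\mathrm{sos}_t(G)$ be the level-$t$ sum-of-squares bound. It is the infimum of the numbers $b$ such that, on independent sets $K$, the function $b-|K|$ is a sum of squares of polynomials of degree at most $t$ in the indicator vector of $K$. Level 1 is the theta function.

**Corollary 6** *If $D\ge(\ln n)^{3/\gamma}$ and $1\le t\le D^{\gamma/2}$, then almost surely $\mathrm{sos}_t(G_{n,q})=(2+o(1))\sqrt{n/q}$.*

### 1.3 Techniques

In $G_{\min}$, the numbers of neighbors that the other vertices have in $Q$ fluctuate. These fluctuations help to expose $Q$ in the spectrum. The adversary can nearly level them by adding a vanishing fraction of the edges. The centered indicator of $Q$ is then close to an eigenvector with eigenvalue $-c\sqrt{nq}$, which lies inside the bulk when $c<2$. The idea of planting along an eigenvector is from [3, 2].

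Leveling makes the edges negatively correlated given $Q$, and the low-degree calculation then depends on cancellations. We level by sampling from urns without replacement. We describe each urn as a mixture of independent trials over a *formal* variable of negative variance. Long paths are then governed by a $2\times2$ matrix with characteristic polynomial close to $x^2+cx+\beta$, where $\beta<1$ is as near to 1 as we wish. For $c<2\sqrt\beta$, both roots have modulus $\sqrt\beta$.

Theorem 5 tests a supposed certificate against $\mathcal P$, in the spirit of pseudo-calibration [4] and its use for linear programs [7]. We use the fact that a positive semidefinite matrix function is, after noise, close to a positive semidefinite polynomial. A theorem of this kind for the cube $\{-1,1\}^m$ appears in [6]; see also [17, 20]. We need a very biased cube, noise that only deletes edges, and an $L^4$ error, so we give a proof.

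**Organization.** Section 2 proves Theorem 1 and Proposition 4. Section 3 derives the lower bounds from Theorem 2, whose proof is in Section 4.

## 2 The Algorithm

The algorithm is BasicFind of [13]. It outputs $\vartheta(G^*)$ and the vertices whose removal lowers $\vartheta$ by more than $1/2$.

Recall that $\vartheta(G)$ is the minimum of $\lambda_{\max}(M)$ over symmetric matrices with $M_{uv}=1$ whenever $u,v$ are equal or nonadjacent. It is an upper bound on the independence number and can be approximated in polynomial time. It does not increase when edges are added or vertices are removed.

We also use the following known bound [5, 19]. If $mp/\ln m\to\infty$, then the adjacency matrix $A$ of $G_{m,p}$ almost surely satisfies $\|A-\mathbb EA\|\le(2+o(1))\sqrt{mp}$.

### 2.1 The basic case

Let $A$ be the adjacency matrix of the random graph before $Q$ is emptied. Let $J$ be the all ones matrix, $X=J-A/q$, and $R$ the complement of $Q$. Since $kq\gg\ln n$, almost surely

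$$\|X\|\le(2+o(1))\sqrt{n/q},\qquad \|X_{QQ}\|=O(\sqrt{k/q})=o(k).$$

For $v\in R$, let $d_v$ be its number of neighbors in $Q$, and put $\delta_v=kq/d_v-1$. By the Chernoff bound, $\max_v|\delta_v|=o(1)$ almost surely.

As in [13], we choose a matrix whose rows in $R$ sum to zero over $Q$. Set $M_{QQ}=J$ and $M_{RR}=X_{RR}$. For $v\in R$ and $u\in Q$, set

$$M_{uv}=M_{vu}=1-\frac{k}{d_v}A_{vu}=(1+\delta_v)X_{vu}-\delta_v .$$

This matrix is feasible for $G_{\min}$, and $M1_Q=k1_Q$. For a unit vector $y\perp1_Q$, neither the block $J$ nor the terms $-\delta_v$ contribute to $y^TMy$. Hence

$$y^TMy\le(1+2\max_v|\delta_v|)\,\|X\|+\|X_{QQ}\|<k,$$

and so $\vartheta(G_{\min})=k$.

Removing a vertex $u\in Q$ changes each $d_v$ by at most 1 and increases neither norm. On the same event we therefore have $\vartheta(G_{\min}-u)=k-1$ for all $u\in Q$.

### 2.2 A sandwiched graph

The graph $G^*$ contains $G_{\min}$, and $Q$ remains independent in it. By monotonicity, $\vartheta(G^*)=k$. Likewise $\vartheta(G^*-v)$ equals $k-1$ for $v\in Q$ and equals $k$ otherwise. This proves Theorem 1. □

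### 2.3 Smaller values of $k$, with no adversary

We prove Proposition 4 with one round of degree filtering, as in [10]. By Theorem 1 we may assume $k=c\sqrt{n/q}$ with $1.9\le c\le3$.

Split the vertices into halves $V_1,V_2$. Let $V'$ consist of the vertices of $V_2$ with at most $nq/2-2\sqrt{nq/2}$ neighbors in $V_1$. Given $Q$, these events are independent. Let $\Phi$ be the standard normal distribution function. The normal approximation gives, almost surely,

$$|V'|\sim\Phi(-2)\,n/2,\qquad |Q\cap V'|\sim\Phi(c/\sqrt2-2)\,k/2 .$$

No pair inside $V_2$ has been examined, and

$$\frac{|Q\cap V'|}{\sqrt{|V'|/q}}\sim\frac{c}{\sqrt2}\cdot\frac{\Phi(c/\sqrt2-2)}{\sqrt{\Phi(-2)}}>2.2 .$$

So Theorem 1 recovers $Q\cap V'$. Since $kq\gg\ln n$, almost surely $Q\cap V_2$ is the set of vertices of $V_2$ with no neighbor in $Q\cap V'$. In turn, $Q$ is the set of vertices with no neighbor in $Q\cap V_2$. □

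## 3 The Lower Bounds

### 3.1 Finding

We prove Corollary 3. Choose $\delta$ such that $c'=c/\sqrt{1-\delta}<2$, and let $q'=q/(1-\delta)$. Under the corresponding $\mathcal P$ we have $|Q|\ge k$.

The test does the following for each $i=0,\dots,n$. It redraws, with probability $q'$, all pairs of the input that meet $\{1,\dots,i\}$. It then relabels the vertices at random and runs the algorithm. It accepts if some run returns an independent set of size $k$.

Under $\mathcal P$, consider the first $i$ with $|Q\setminus\{1,\dots,i\}|=k$. This index depends only on $Q$. By Theorem 2(a), that run receives an instance of the sandwich model, up to statistical distance $o(1)$. So the test almost surely accepts.

Under $G_{n,q'}$, the test accepts with probability at most $(n+1)n^k(1-q)^{k(k-1)/2}=o(1)$. □

### 3.2 Certifying

For a function $f$ on graphs, let $Sf(G)$ be the mean of $f$ after each edge of $G$ is deleted independently with probability $\tau$. The operator $S$ acts entrywise on matrices. It preserves positive semidefiniteness and does not increase degrees. It is a contraction from $L^j(G_{n,(1-\tau)p})$ to $L^j(G_{n,p})$ for every $j\ge1$.

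The first lemma uses a complex noise parameter, a method familiar from [12].

**Lemma 7** *Let $0<\tau,p,\eta\le1/2$. There is a linear operator $\tilde S$, whose values are polynomials of degree at most $\tau^{-C}\ln(1/\eta)$, such that*

$$\|\tilde Sf-Sf\|_{L^8(G_{n,p})}\le\eta\|f\|_\infty .$$

*Here $C$ is an absolute constant.*

**Proof.** Let $p'=(1-\tau)p$, and consider a single pair first. Write $f(x)=a+\Delta(x-p')$ with $a,\Delta\in\mathbb C$. For $w\in\mathbb C$ define $S_wf(x)=a+w\Delta(x-p)$, so that $S_{1-\tau}=S$. Put

$$g(w)=\mathbb E_p|S_wf|^8,\qquad g_*=\mathbb E_{p'}|f|^8,\qquad Y=p\,(|a|^6|\Delta|^2+|\Delta|^8).$$

The Hessian of $|y|^8$ on the plane is at least $8|y|^6I$. Hence $|b+z|^8$ exceeds its linearization at $b$ by $\Omega(|b|^6|z|^2+|z|^8)$.

Take $b=a$ and $z=f-a$, and keep only the event that the edge is present. This gives $g_*-g(0)=\Omega(Y)$. Next take $b=Sf(x)$ and $z=f(x')-b$, where $x'$ is $x$ after deletion. The event $x=1$, $x'=0$ has probability $p\tau$, and on it $|z|\ge|\Delta|/2$ and $|b-a|\le|\Delta|$. This gives $g_*-g(1-\tau)=\Omega(\tau Y)$.

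Since $x-p$ has mean zero, $|\nabla g|=O(Y)$ on $|w|\le2$. So for an absolute constant $0<\sigma<1$ we have $g\le g_*$ on the disc $|w|\le\sigma$ and at the point $w_1=1-\tau+\sigma\tau$. As $g$ is convex, the same holds on their convex hull $\mathcal C$.

Now let $S_w$ act on all pairs. By Fubini's theorem it is an $L^8$ contraction for $w\in\mathcal C$. Moreover $S_wf=\sum_jw^jf_j$, where $f_j$ has degree at most $j$.

For a small absolute constant $\theta>0$, the map $w(\zeta)=w_1(1-(1-\zeta)^\theta)$ sends the open unit disc into $\mathcal C$. Indeed, its values lie on segments from $w_1$ to points of modulus $O(\theta)$. We have $w(0)=0$, and $w(s)=1-\tau$ for some $0<s\le1-(\sigma\tau)^{1/\theta}$.

The $j$th Taylor coefficient of $\zeta\mapsto S_{w(\zeta)}f$ is a real combination of $f_0,\dots,f_j$. By Cauchy's estimate, its $L^8$ norm is at most $\|f\|_\infty$. Let $\tilde Sf$ be the sum of the first $\ell$ terms at $\zeta=s$. The error is at most $s^\ell\|f\|_\infty/(1-s)$, which gives the claim. □

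For the next lemma put $q_t=q(1-\tau)^{-t}$. A function with index $t$ is averaged over $G_{n,q_t}$.

**Lemma 8** *Let $A_0$ map graphs to matrices of order at most $r$, with $0\preceq A_0\preceq I$. Let $0<\eta\le1/3$ and $T=\lceil10\ln^2(r/\eta)\rceil$, and suppose $q_T\le1/2$. Then*

$$S^TA_0=\sum_{t\in\mathcal T}S^{T-t-1}\big((SR_t)^2\big)+A_T ,$$

*where $\mathcal T\subseteq\{0,\dots,T-1\}$, the values of $R_t$ and $A_T$ lie between $0$ and $I$, and $\mathbb E\operatorname{tr}A_T\le\eta$.*

**Proof.** Given $A_t$, set

$$R_t=A_t^{1/2},\qquad m_t=\mathbb E\operatorname{tr}A_t,\qquad V_t=SA_t-(SR_t)^2 .$$

The matrix $V_t$ is a conditional variance, so $0\preceq V_t\preceq I$. If $\mathbb E_{q_{t+1}}\operatorname{tr}V_t\le m_t/2$, put $t$ in $\mathcal T$ and let $A_{t+1}=V_t$. Otherwise let $A_{t+1}=SA_t$. The stated identity follows, and $m_t$ never increases.

Let $h_t=\mathbb E\operatorname{tr}(A_t\ln A_t)$. By Jensen's inequality, $m_t\ln(m_t/r)\le h_t\le0$. We use the scalar inequality

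$$a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2 .$$

It extends to traces by expanding in the two eigenbases. Let $G'$ be $G$ after deletion. For $t\notin\mathcal T$ we obtain

$$h_t-h_{t+1}\ge\mathbb E\big\|R_t(G')-A_{t+1}(G)^{1/2}\big\|_F^2\ge\mathbb E\operatorname{tr}V_t(G)>m_t/2 .$$

The middle step holds because the conditional mean minimizes the squared error.

Suppose $m_T>\eta$, and put $L=\ln(r/\eta)$. Each step in $\mathcal T$ at least halves $m_t$, so $|\mathcal T|\le1.5L$. During a run of other steps $m_t$ is constant, so the run has length at most $2L$. Thus $T\le1.5L+2L(1.5L+1)<10L^2$, a contradiction. □

**Proof of Theorem 5.** Let $\mathcal G$ be the set of graphs that have a certificate, and choose one certificate for each. Put $A(G)=0$ and $w_e(G)=0$ outside $\mathcal G$, and put $w_e(G)=0$ when $e\notin G$. Then for all $G$ and $K$,

$$\langle A(G),B(K)\rangle=\sum_{e\subseteq K}w_e(G)-1_{\mathcal G}(G). \tag{3}$$

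We first normalize. Restrict to the span of the ranges of the matrices $B(K)$. Let $\Sigma$ have the largest determinant in their convex hull. Replace $B$ by $\Sigma^{-1/2}B\Sigma^{-1/2}$ and $A$ by $\Sigma^{1/2}A\Sigma^{1/2}$. Maximality gives $\operatorname{tr}B(K)\le r$. Also $\operatorname{tr}A(G)$ is an average of values of (3), so it is at most $n^2r\le r^3$. After scaling we may assume $A\preceq I$ and $\operatorname{tr}B(K)\le r^4$.

Fix $0<\delta\le1/2$ with $c'=c/\sqrt{1-\delta}<2$, and let $\eta=r^{-8}$. Apply Lemma 8 to $A$ with error $\eta^4$ and $\tau=\delta/T$. Then $T=O(\ln^2r)$ and $q\le q_T\le q/(1-\delta)$.

The operator $U=S^T$ is itself a deletion operator. Let $\tilde U$ and $\tilde S$ be given by Lemma 7, with error $\eta$ and at the appropriate densities. Define

$$P=\sum_{t\in\mathcal T}S^{T-t-1}\big((\tilde SR_t)^2\big).$$

This matrix polynomial is positive semidefinite on every graph. From now on, norms refer to $G_{n,q_T}$. Each entry of $A_T$ has $L^4$ norm at most $\eta$. Hence, by Hölder's inequality, each entry of $P-\tilde UA$ has $L^4$ norm at most $(3rT+2)\eta$.

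Let $\mathcal P$ be the distribution of Theorem 2 for $c'$ and $q_T$. Under it $|Q|\ge k$, and we let $K$ be a $k$-subset of $Q$. All the polynomials in this proof have degree $(\ln r)^{O(1)}$, with an absolute exponent. If $\gamma$ is small enough, Theorem 2(b) applies to their squares and gives

$$\mathbb E_{\mathcal P}|f|\le\sqrt{C_0}\,\|f\|_4 . \tag{4}$$

Apply (4) to the entries of $P-\tilde UA$, and apply $\tilde U$ to (3). We obtain

$$0\le\mathbb E_{\mathcal P}\langle P(G),B(K)\rangle=\mathbb E_{\mathcal P}\sum_{e\subseteq K}\tilde Uw_e(G)-\mathbb E_{\mathcal P}\tilde U1_{\mathcal G}+o(1).$$

Deletion creates no edges, so $(1-x_e)Uw_e=0$ and hence $\|(1-x_e)\tilde Uw_e\|_4\le\eta r$. Under $\mathcal P$ we have $x_e=0$ for all $e\subseteq K$. By (4), the sum over $e$ therefore contributes $O(n^2\eta r)=o(1)$.

It follows that $\mathbb E_{\mathcal P}\tilde U1_{\mathcal G}\le o(1)$. Theorem 2(b) now gives

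$$1-o(1)\le\mathbb E_{\mathcal P}(1-\tilde U1_{\mathcal G})\le C_0\big(\Pr[G_{n,q}\notin\mathcal G]^{1/2}+\eta\big).\qquad\square$$

### 3.3 The sum-of-squares hierarchy

We prove Corollary 6. The matrix $X$ of Section 2.1 shows that almost surely $\mathrm{sos}_t\le\vartheta\le(2+o(1))\sqrt{n/q}$.

For the lower bound, fix $c<2$ and let $k=\lfloor c\sqrt{n/q}\rfloor$. Write $y_Z(K)$ for the indicator of $Z\subseteq K$. Suppose $\mathrm{sos}_t(G)<k-1$. Then $k-1-|K|=\|p(K)\|^2$ on independent sets, for a vector polynomial $p=\sum_{|Z|\le t}p_Zy_Z$.

We may drop the terms in which $Z$ is not independent. Möbius inversion then gives $\|p_Z\|\le2^t\sqrt k$. On all sets $K$ we therefore have

$$k-1-|K|-\|p(K)\|^2=\sum_Z a_Zy_Z(K),\qquad\sum_Z|a_Z|\le n^{O(t)},$$

where each $Z$ has size at most $2t$ and contains an edge $e(Z)$. On $k$-sets this reads

$$\sum_Z|a_Z|\,y_{e(Z)}-1=\|p\|^2+\sum_Z\big(|a_Z|\,y_{e(Z)}+a_Zy_Z\big).$$

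For $e\subseteq Z$ we have $y_e+y_Z=y_e^2+y_Z^2$ and $y_e-y_Z=(y_e-y_Z)^2$. So this is a certificate in the system $B=(y_Zy_{Z'})_{|Z|,|Z'|\le2t}$, with size $n^{O(t)}\le\exp(D^\gamma)$.

By Theorem 5, $\mathrm{sos}_t\ge k-1$ with probability bounded away from zero. Finally,

$$\mathrm{sos}_t(G-v)\le\mathrm{sos}_t(G)\le\mathrm{sos}_t(G-v)+1 .$$

By Azuma's inequality for vertex exposure, $\mathrm{sos}_t$ has fluctuations $O(\sqrt n)=o(k)$. The lower bound $(1-o(1))k$ thus holds almost surely. □

## 4 Main Technical Result

We now prove Theorem 2. Choose $\epsilon>0$ and $c_1$ with $c<(1-\epsilon)c_1$ and $(1+\epsilon)c_1<2$. Constants in this section may depend on these two numbers, but not on $\gamma_0$. Put

$$\lambda=-\ln(1-q),\qquad d=\lambda n,\qquad N=\lceil(1+\epsilon)^2d/2\rceil,\qquad \mu=\lceil2Nc_1/\sqrt d\rceil,$$

$$\alpha=\frac{\mu}{2N},\qquad\kappa=\frac{\alpha}{1-\alpha},\qquad n'=(1+\epsilon)n,\qquad m=\frac{\lambda n'(1+\kappa)}2 .$$

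Then

$$\alpha\sqrt d\to c_1,\qquad \mu/\sqrt d\to(1+\epsilon)^2c_1,\qquad N/m\to1+\epsilon. \tag{5}$$

### 4.1 The distribution

A pair $(G,Q)$ is drawn from $\mathcal P$ as follows.

1. Put each vertex in $Q$ independently with probability $\alpha$, and condition on $\big||Q|-\alpha n\big|\le\epsilon\alpha n$.

2. Each $v\notin Q$ has an urn of $N$ balls, of which $\mu$ are red and the rest are blue. It draws $\min\{N_v,N\}$ balls without replacement, where $N_v$ is Poisson with mean $m$.

3. Each ball drawn joins $v$ to at most one other vertex. A red ball chooses each $u\in Q$ with probability $1/(\alpha n')$. A blue ball chooses each $u\notin Q\cup\{v\}$ with probability $1/((1-\alpha)n')$.

The choices are otherwise independent, and parallel edges are merged. The set $Q$ is independent in $G$, and $|Q|\ge c\sqrt{n/q}$ by (5).

To prove (a), condition on $Q$ and note that $2\alpha m=\Theta(\sqrt d)\gg\ln n$. By Chernoff bounds for Poisson and hypergeometric variables, almost surely every $v\notin Q$ draws at least $(1-\delta/3)2\alpha m$ red balls and $(1-\delta/3)(1-2\alpha)m$ blue ones.

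Compare this with a process in which the two counts are independent Poisson variables, with means $(1-\delta/2)2\alpha m$ and $(1-\delta/2)(1-2\alpha)m$. Almost surely all these counts are smaller. If both processes use the same sequences of endpoints, the second graph is then contained in $G$. In the second graph, the pairs not inside $Q$ are independent edges, each with probability $(1-\delta/2+o(1))q$. Thinning it gives (a).

### 4.2 A variable of negative variance

Define a linear functional $\Lambda$ on entire functions of a variable $\xi$ by

$$\Lambda(\xi^j)=\prod_{i=0}^{j-1}\frac{\mu-i}{N-i}\quad(j\le\mu),\qquad\Lambda(\xi^j)=0\quad(j>\mu).$$

It involves finitely many Taylor coefficients, so it commutes with locally uniform limits. It satisfies

$$\max\{0,\ 1-j^2/\mu\}\le\Lambda(\xi^j)/(2\alpha)^j\le1. \tag{6}$$

For $j\le N$, the number $\Lambda(\xi^j)$ is the probability that $j$ given draws are all red. By inclusion and exclusion, a given color sequence of length $\ell\le N$ with $j$ red balls has probability $\Lambda(\xi^j(1-\xi)^{\ell-j})$. For $\ell>N$ the same formula defines a signed measure, of total variation at most $\Lambda((1+2\xi)^\ell)\le(1+4\alpha)^\ell$.

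Give each vertex its own variable $\xi_v$, and define

$$f_v=(\phi_v,h_v)=\begin{cases}(1,\ 0)&v\in Q,\\ \big(-\kappa,\ (1+\kappa)(\frac{\xi_v}{2\alpha}-1)\big)&v\notin Q,\end{cases}\qquad W_{uv}=f_u^TZf_v,\qquad Z=\begin{pmatrix}-1&1\\1&0\end{pmatrix}.$$

Suppose for a moment that each $v\notin Q$ draws $N_v$ balls, independently red with probability $\xi_v\in[0,1]$. The numbers of parallel edges are then independent Poisson variables. Their means are

- $0$, for $u,v\in Q$;
- $\lambda(1+\kappa)\xi_v/(2\alpha)$, for $u\in Q$ and $v\notin Q$;
- $\lambda(1+\kappa)^2\big(1-(\xi_u+\xi_v)/2\big)$, for $u,v\notin Q$.

Since $(1+\kappa)\alpha=\kappa$ and $(1+\kappa)^2(1-2\alpha)=1-\kappa^2$, the mean is $\lambda(1+W_{uv})$ in all three cases.

For a simple graph $H$, let $\chi_H=\prod_{e\in H}(x_e-q)/\sqrt{q(1-q)}$. These functions form an orthonormal basis for $G_{n,q}$. In the process just described, $\chi_H$ has mean $\prod_{e\in H}\psi(W_e)$, where

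$$\psi(w)=\frac{e^{-\lambda}(1-e^{-\lambda w})}{\sqrt{q(1-q)}}=\sum_{j\ge1}a_j\frac{(\sqrt\lambda\,w)^j}{\sqrt{j!}},\qquad\sum_{j\ge1}a_j^2=\frac{e^{-2\lambda}(e^\lambda-1)}{q(1-q)}=1. \tag{7}$$

Let $\langle\cdot\rangle$ denote applying $\Lambda$ to every $\xi_v$ and averaging over $Q$ *without* the conditioning of step 1. This operation factorizes over the vertices. Put $D_0=\lfloor\gamma_0D\rfloor$, where $\gamma_0\le1$.

**Lemma 9** *If $H$ has at most $D_0$ edges, then*

$$\Big|\mathbb E_{\mathcal P}\chi_H-\Big\langle\prod_{e\in H}\psi(W_e)\Big\rangle\Big|\le q^{-D_0/2}e^{-\Omega(\min\{d,\alpha n\})}.$$

**Proof.** Fix a set $Q$ allowed in step 1. Replace each urn by the signed measure on color sequences of length $N_v$. The two agree when $N_v\le N$. So at one vertex they differ in total variation by at most

$$2\,\mathbb E\big[(1+4\alpha)^{N_v}1_{N_v>N}\big]=e^{-\Omega(d)},$$

by (5) and the Chernoff bound. Since $d\gg\ln n$, the product measures also differ by $e^{-\Omega(d)}$.

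For independent colors, the mean of $\chi_H$ is a series of polynomials in the $\xi_v$, indexed by the values of the $N_v$. This series converges locally uniformly on complex space. It equals $\prod_e\psi(W_e)$ for $\xi_v\in[0,1]$, and hence everywhere. The signed mean of $\chi_H$ is therefore obtained by applying $\Lambda$, in each variable, to this product.

That quantity depends only on $Q\cap V(H)$. Its absolute value is at most $2q^{-D_0/2}$, because $|\chi_H|\le q^{-D_0/2}$. Every subset of $V(H)$ arises from an allowed $Q$, since $D_0=o(\alpha n)$. The condition in step 1 fails with probability $e^{-\Omega(\alpha n)}$, and removing it gives the lemma. □

### 4.3 Counting paths

Let $F$ be a loopless multigraph on a subset of the $n$ vertices, with no isolated vertex. Let $|F|$ be its number of edges, and let $F!$ be the product of the factorials of its multiplicities. Define

$$t(F)=\Big\langle\prod_{e\in F}W_e\Big\rangle,\qquad \mathrm{wt}(F)=\frac{\lambda^{|F|}\,t(F)^2}{F!},$$

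where edges are counted with multiplicity.

**Lemma 10** *If $\gamma_0$ is small enough, the total weight of the multigraphs with at most $2D_0$ vertices is $O(1)$.*

**Proof.** We have $\langle f_v\rangle=0$. Hence $t(F)=0$ whenever $F$ has a vertex of degree 1.

A vertex of degree 2 contributes the matrix $\Gamma=\langle f_vf_v^T\rangle$. Direct calculation gives

$$\Gamma=\operatorname{diag}\Big(\kappa,\ -(1+\kappa)\frac{N-\mu}{\mu(N-1)}\Big).$$

By (5),

$$\sqrt d\,\Gamma Z\ \longrightarrow\ \begin{pmatrix}-c_1&c_1\\-\dfrac1{(1+\epsilon)^2c_1}&0\end{pmatrix}.$$

The limit has characteristic polynomial $x^2+c_1x+(1+\epsilon)^{-2}$. Since $(1+\epsilon)c_1<2$, its roots are complex conjugates of modulus $1/(1+\epsilon)$. This is the only place where the bound 2 is used. There are thus constants $C$ and $\theta<1$ such that, for large $n$,

$$\|(\Gamma Z)^j\|\le C\theta^jd^{-j/2}\qquad\text{for all }j\ge0. \tag{8}$$

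For vertices of higher degree we use the bound

$$|\langle\phi_v^ih_v^j\rangle|\le C^{i+j}\alpha\qquad(i+j\ge2). \tag{9}$$

For $j=0$ this is immediate. For $j\ge1$, the binomial theorem and (6) give $|\Lambda((\xi/2\alpha-1)^j)|\le2^jj^2/\mu$, and $1/\mu=O(\alpha)$ by (5).

The weight is multiplicative over components. A component that is a cycle of length $\ell\ge2$ has $t=\operatorname{tr}(\Gamma Z)^\ell$. By (8), all choices of cycle components together contribute a factor of at most

$$\exp\Big(\sum_{\ell\ge2}n^\ell\lambda^\ell\cdot4C^2\theta^{2\ell}d^{-\ell}\Big)=O(1).$$

It remains to treat nonempty $F$ with minimum degree at least 2 and no cycle component. Suppose $F$ has $b$ *branch vertices*, meaning vertices of degree at least 3. Its edges split into $p$ paths, possibly closed, whose ends are branch vertices and whose inner vertices have degree 2. Put $s=p-b$. Since $2p\ge3b$, we have $s\ge1$, $b\le2s$ and $p\le3s$.

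Averaging over the inner vertices of a path of length $\ell$ from $u$ to $v$ leaves $f_u^TZ(\Gamma Z)^{\ell-1}f_v$. Expand each such factor into its four terms and apply (8) and (9). If the path lengths are $\ell_1,\dots,\ell_p$, this gives

$$\lambda^{|F|}t(F)^2\le C_1^p\,\alpha^{2b}\prod_{i=1}^p\lambda\,\theta^{2\ell_i}n^{-(\ell_i-1)} .$$

There are at most $n^b/b!$ choices of branch vertices. Given them, a path of length $\ell$ can be chosen in at most $b^2n^{\ell-1}$ ways. Each $F$ arises from at least $p!/F!$ ordered lists of paths, because two of its paths can coincide only if they are parallel edges. Summing over the lengths, the total weight for given $b$ and $p$ is at most

$$\frac{(n\alpha^2)^b}{b!}\cdot\frac{(C_2\lambda b^2)^p}{p!}\ \le\ C_3^p\,(n\alpha^2\lambda)^b(\lambda b)^{p-b}\ \le\ (C_4\lambda b)^s .$$

Here we used $b!\ge(b/e)^b$, $p!\ge(b/e)^p$ and $n\alpha^2\lambda\to c_1^2$.

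Finally, $\lambda b\le2\lambda D_0\le4\gamma_0$. The remaining weight is thus at most $\sum_{s\ge1}2s(4C_4\gamma_0)^s$, which is bounded for small $\gamma_0$. □

We can now prove Theorem 2(b). By (7) and the Cauchy–Schwarz inequality, $\langle\prod_{e\in H}\psi(W_e)\rangle^2$ is at most the total weight of the multigraphs whose underlying simple graph is $H$. Lemmas 9 and 10 give

$$\sum_{|H|\le D_0}(\mathbb E_{\mathcal P}\chi_H)^2\le O(1)+2n^{2D_0}q^{-D_0}e^{-\Omega(\min\{d,\alpha n\})}.$$

We have $D_0\ln n\le\gamma_0d$. By (1) we also have $D_0\ln n\le\ln n/q=o(\alpha n)$. So the last term is $o(1)$ when $\gamma_0$ is small. Expanding $f$ in the basis $\chi_H$ and applying Cauchy–Schwarz completes the proof of Theorem 2. □

### 4.4 Concluding remarks

For any fixed $c>0$, guessing $O(1/q)$ hidden vertices and discarding their neighbors reduces the search problem to Theorem 1. This takes time $n^{O(1/q)}$, so $1/q$ is the natural scale for the degree. Theorem 2 reaches this scale when $q\ge\sqrt{\ln n/n}$. For smaller $q$, the loss comes from the event that an urn runs out of balls.

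The constant 1.9 in Proposition 4 was chosen for a short proof. The results of [11] suggest that $1/\sqrt e$ is the right constant when there is no adversary, in which case robustness would cost a factor of $2\sqrt e$.

Our hardness result for finding concerns low-degree polynomials only. It would be of interest to derive the constant 2 for all efficient algorithms from a standard average-case assumption.
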